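\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\Split}{\textup{\textsc{Split}}}
\newcommand{\Separate}{\textup{\textsc{Separate}}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{Optimal Fixed-Parameter Approximation\\ for Fair and Matroid Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair Max-Min diversification, the $n$ points of a metric space are divided into $m$ groups, and one must pick $k_i$ points from group $i$ so that the closest two picked points are as far apart as possible. With a single group, the best possible approximation factor is $2$. Addanki et al.~[ICDT 2022] asked whether this factor can be reached with several groups, and whether the quotas can be replaced by an arbitrary matroid. We answer both questions for algorithms that are fixed-parameter tractable (FPT) in the solution size $k$.
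\begin{enumerate}
\item For every metric and any number of groups, we give a deterministic $2$-approximation that meets all quotas exactly. For every fixed $\zeta>0$ it runs in time $f(k)\,n^{2+\zeta}$. The best FPT factor in the literature is $4$.
\item We obtain the same factor and the same form of running time when the solution must be a base of an arbitrary rank-$k$ matroid, given by an independence oracle.
\end{enumerate}
The factor $2$ is optimal unless $\mathrm{FPT}=\mathrm{W}[1]$, and $\Omega(n^2)$ distance queries are necessary to reach it deterministically.
\end{abstract}

\section{Introduction}

Max-Min diversification asks for $k$ points of an $n$-point metric space $(\cX,d)$ whose smallest pairwise distance is as large as possible. It models the choice of a short, non-redundant summary of a large data set. A greedy algorithm gives a $2$-approximation, and doing better is NP-hard~\cite{RRT}. In the \emph{fair} variant of Moumoulidou et al.~\cite{MMM}, the points belong to $m$ groups and each group has a quota.

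Addanki et al.~\cite{AMMM} reached factor $2$ with quotas that hold in expectation, and factor $m+1$ with exact quotas. They ended with two questions. Is there a $2$-approximation in general metrics, or does fairness make the problem harder to approximate? And what can be done under a general matroid constraint?

We study these questions when the summary is much smaller than the data, so that time $f(k)\,n^{O(1)}$ is allowed but the $n^k$ of exhaustive search is not. The unconstrained problem still has threshold $2$ in this regime. We show that neither quotas nor matroids raise it.

\subsection{Related Work}

For exact quotas, Moumoulidou et al.~\cite{MMM} gave a polynomial time $(3m-1)$-approximation and a $5$-approximation in time exponential in $k$. Wang et al.~\cite{WMLF} extended the latter to lower and upper quotas. Addanki et al.~\cite{AMMM} improved the former to $m+1$, and gave an FPT approximation scheme for Euclidean spaces of constant dimension. Adriaens and Tatti~\cite{AT} obtained factor $O(m/\sqrt{\log m})$ when $k\le m$, and pointed out the connection to independent transversals.

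The closest work is by Mestre, Trinh and Wirth~\cite{MTW}. They adapt the augmenting argument of Haxell~\cite{Hax} to get a $4$-approximation with exact quotas in time $2^{O(k)}n^{O(1)}$. They also show that the linear program of~\cite{AMMM} has integrality gap exactly $4$, so rounding it cannot give our result.

Two recent papers use local search when $m$ is small and $k$ is unrestricted. Mahabadi, Narayanan and Sivashankar~\cite{MNS} give a $6$-approximation in time $f(m)\,n^{O(1)}$, also for overlapping groups. Ansari et al.~\cite{AABMZ} give a polynomial time $4$-approximation for every constant $m$, and a $2$-approximation for $m=2$. Since these algorithms allow large $k$, our results do not subsume them.

Two ideas below have earlier relatives. Restricting the candidates by their adjacency to a small, growing set of witnesses resembles the progressive algorithms of Fabia\'nski et al.~\cite{FPST}. Showing that a large grid pattern forces a solution, while its absence gives a fast algorithm, is in the spirit of Guillemot and Marx~\cite{GM}.

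\subsection{Our Results}

\begin{enumerate}
\item \textbf{General Metrics.} Section~\ref{sec:general} gives a deterministic $2$-approximation with perfect fairness, for any number of groups, in time $O(n^2(\log n)^{g(k)})$ for a computable function $g$ (Theorem~\ref{thm:fair}). For every fixed $\zeta>0$ this is at most $f(k)\,n^{2+\zeta}$. Section~\ref{sec:hard} records the matching lower bounds.
\item \textbf{Matroid Constraints.} Section~\ref{sec:matroid} extends the result to every matroid of rank $k$ (Theorem~\ref{thm:matroid}). No linear representation is needed.
\end{enumerate}

The function $g$ involves hypergraph Ramsey numbers, so the algorithm is not practical. We also do not settle whether factor $2$ is possible in time polynomial in both $n$ and $k$.

\section{Background and Preliminaries}

\subsection{Fair and Matroid Max-Min Diversification}

For $\cS\subseteq\cX$, let $\diver(\cS)$ be the least distance between two distinct points of $\cS$. We assume $k\ge2$.

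\begin{definition}
In \textsc{Fair Max-Min}, $\cX$ is partitioned into groups $\cX_1,\dots,\cX_m$ with quotas $k_i\le|\cX_i|$ summing to $k$. A set $\cS$ is feasible, or \emph{perfectly fair}, if $|\cS\cap\cX_i|=k_i$ for all $i$. In \textsc{Matroid Max-Min}, the feasible sets are the bases of a rank-$k$ matroid on $\cX$. In both problems, $\ell^*$ is the largest diversity of a feasible set, and an $\alpha$-approximation is a feasible set of diversity at least $\ell^*/\alpha$.
\end{definition}

Distance and independence queries take unit time. The notation $O_k(\cdot)$ hides a computable function of $k$, and logarithms are in base $2$.

\subsection{Transversals, Packings and Boxes}

Let $G$ be a $k$-partite graph with $N$ vertices and nonempty \emph{classes} $V_1,\dots,V_k$. Write $u\sim v$ for adjacency. An \emph{independent transversal} (IT) of $C\subseteq[k]$ is an independent set consisting of one vertex of $V_i$ for each $i\in C$. If $C$ is not mentioned, it is $[k]$. We call $C$ \emph{proper} if $\emptyset\ne C\ne[k]$.

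\begin{definition}
A \emph{packing} is an IT in which no vertex of $G$ has two neighbors.
\end{definition}

A \emph{box} is a tuple $B=(B_1,\dots,B_k)$ of nonempty sets $B_i\subseteq V_i$, and $|B|=\sum_i|B_i|$. Let $G[B,C]$ be the subgraph induced by $\bigcup_{i\in C}B_i$, and let $G[B]=G[B,[k]]$. If a packing of $G$ lies in $B$, then its restriction to $C$ is a packing of $G[B,C]$.

A family of boxes is a \emph{cover} if each packing lies in one of them. A set $U\subseteq V_i$ is \emph{safe} for $B$ if it contains the class-$i$ vertex of every packing in $B$. Whenever deleting vertices empties a side of a box, the box is discarded.

A box $B$ \emph{decides} a vertex $u$ if there is a \emph{pointer} $\pi_B(u)\in[k]\cup\{\bot\}$ such that
\[
u\sim v\iff \pi_B(u)=j\qquad\text{for all } j\in[k],\ v\in B_j .
\]
Sub-boxes inherit pointers. To \emph{refine} $B$ by $u$ is to replace it by its maximal sub-boxes that decide $u$. There is at most one for each pointer, and every packing in $B$ lies in one of them.

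For a distribution $x$ on a class, put $a(u,x)=\Pr_{v\leftarrow x}[u\sim v]$. For two distributions, $a(x,x')$ is the probability that independent samples are adjacent. We call $x$ and $x'$ \emph{$\eps$-close} if $|a(u,x)-a(u,x')|\le\eps$ for every vertex $u$. A multiset is identified with its uniform distribution.

\subsection{Tools}

Besides Hall's theorem and Hoeffding's inequality, we use three known results.

\smallskip\noindent\textbf{Ramsey's theorem~\cite{Ram}.} For all $p,q,h$ there is a computable $R$ such that every $q$-coloring of the $p$-subsets of $[R]$ is constant on the $p$-subsets of some $h$-set.

\smallskip\noindent\textbf{Multiplicative weights~\cite{AHK}.} Consider $M\ge2$ functions, called \emph{tests}, with values in $[-k,k]$. There is a deterministic rule that runs for $O(k^2\eps^{-2}\log M)$ rounds. In each round it proposes a convex combination of the tests, receives an answer, and updates $M$ weights. If each answer has value at most $\eps/2$ under the proposed combination, then every test has average at most $\eps$ over the answers.

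\smallskip\noindent\textbf{Rado's theorem~\cite{Rad}.} Sets $F_1,\dots,F_q$ in a matroid have distinct representatives forming an independent set if and only if $\rk(\bigcup_{j\in I}F_j)\ge|I|$ for all $I\subseteq[q]$.

\section{General Metrics}\label{sec:general}

\subsection{2-Approx with Perfect Fairness}

The core of the paper is a statement about graphs.

\begin{theorem}\label{thm:graph}
There is a deterministic algorithm \Solve{} that, given a $k$-partite graph on $N$ vertices, either returns an IT or fails, and that never fails if the graph has a packing. It runs in time $O(N^2(\log N)^{O_k(1)})$.
\end{theorem}

\begin{theorem}\label{thm:fair}
\textsc{Fair Max-Min} has a deterministic $2$-approximation with perfect fairness that runs in time $O(n^2(\log n)^{O_k(1)})$, for every metric and any number of groups.
\end{theorem}

\begin{proof}
Given lists $D_1,\dots,D_k\subseteq\cX$ and a guess $\gamma>0$, the \emph{conflict graph} has a separate copy of each list as a class. Vertices of different classes are adjacent if their points are at distance less than $\gamma/2$. An IT thus consists of $k$ distinct points with diversity at least $\gamma/2$. By the triangle inequality, points $s_j\in D_j$ at pairwise distance at least $\gamma$ form a packing. (This is the ball constraint of~\cite{AMMM}.)

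Take $k_i$ lists equal to $\cX_i$ for each $i$. Then \Solve{} succeeds whenever $\gamma\le\ell^*$. Binary search over the sorted distances finds a successful guess that is either the largest distance or is followed by a failing one. That guess is at least $\ell^*$.
\end{proof}

\noindent\textbf{Overview of \Solve.} Trying all vertices of one class costs $N$ recursive calls per class, which leads to time $N^k$. We can afford only $(\log N)^{O_k(1)}$ calls on graphs with fewer classes. We use them to cover the packings by a bounded number of small boxes in which every vertex appears fewer than $R$ times. The number $R$ depends on $k$, but not on how small the boxes are. Recursing into the boxes therefore costs only a constant factor.

For $k\ge3$, fix $\eps=1/(20k^5)$. By two applications of Ramsey's theorem, fix $R=R(k)$ with the following property. Whenever the $3$-subsets and the $(2k+1)$-subsets of $[R]$ are each colored with $2^{k^3}$ colors, both colorings are constant on some set of size $16k^4+1$.

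Call a procedure \emph{cheap} if it takes time $N^2(\log N)^{O_k(1)}$, apart from $(\log N)^{O_k(1)}$ calls to \Solve{} on induced subgraphs with fewer than $k$ classes. The next two lemmas assume $k\ge3$ and that those calls are correct.

\begin{lemma}\label{lem:split}
A cheap procedure \Split{} finds either an IT, or a vertex set $W$ and a cover $\cB$, both of size $O_k(1)$, such that:
\begin{enumerate}
\item[(i)] $|B|\le N/(2R)$ for every $B\in\cB$;
\item[(ii)] every box decides every vertex of $W$, and any two boxes give different pointers to some vertex of $W$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:separate}
Given distinct boxes $B^1,\dots,B^R\in\cB$ and a class $i$, a cheap procedure \Separate{} finds either an IT, or sets $U^1,\dots,U^R\subseteq V_i$ such that $U^y$ is safe for $B^y$ and $\bigcap_yU^y=\emptyset$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\Solve$(G)$. It stops as soon as \Split{} or \Separate{} finds an IT of $G$.}
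\begin{algorithmic}[1]
\State If $k\le2$, test all transversals, and return an IT or fail.
\State Compute $W$ and $\cB$ with \Split.
\State Run \Separate{} on every class and every set of $R$ boxes of $\cB$.
\State Intersect each side of each box with all the safe sets found for it.
\State Run \Solve$(G[B])$ on each remaining box. Return an IT if one is found, and fail otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Use induction on $k$ and then on $N$. After line~4 the boxes still form a cover, which gives correctness. Moreover, no vertex lies in $R$ of them. Hence
\[
\sum_B|B|^2\le\frac{N}{2R}\sum_B|B|\le\frac{N^2}{2}.
\]
By induction on $k$, everything except the calls in line~5 takes time at most $N^2(\log N)^c$ for some $c=O_k(1)$. By induction on $N$, the total is at most $2N^2(\log N)^c$.
\end{proof}

\subsection{Profiles}

Both procedures use a relaxation built from actual solutions of smaller instances.

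\begin{definition}
A \emph{profile} $x$ in a box $B$ consists of a distribution $\mu_C$ on the ITs of $C$ inside $B$, for each proper $C$. Writing $x_j=\mu_{\{j\}}$, we require:
\begin{enumerate}
\item[(P1)] for $j\in C$, the class-$j$ marginal of $\mu_C$ is $\eps$-close to $x_j$;
\item[(P2)] $\sum_ja(u,x_j)\le1+\eps$ for every vertex $u$.
\end{enumerate}
Its \emph{support} is the set of all vertices used by the distributions $\mu_C$.
\end{definition}

\begin{lemma}\label{lem:cut}
Let $x,x'$ be profiles, possibly equal and possibly in different boxes. If the union of their supports contains no IT, then for every proper $C$,
\[
\sum_{i\in C,\ j\notin C}a(x_i,x'_j)\ge1-k^2\eps .
\]
\end{lemma}

\begin{proof}
Draw $T$ from $\mu_C$ and $T'$ from $\mu'_{[k]\setminus C}$ independently. There is always an edge between them, so the expected number of such edges is at least $1$. By (P1), each of the at most $k^2/4$ pairs $(i,j)$ contributes at most $a(x_i,x'_j)+2\eps$.
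\end{proof}

The next lemma says that we can either compute suitable profiles or discard candidates. Its proof, by multiplicative weights, is in Appendix~\ref{app:profiles}.

\begin{lemma}\label{lem:profiles}
Fix a class $i$. There are cheap procedures for the following tasks. Every distribution they return is uniform on a list of length $O_k(\log N)$.
\begin{enumerate}
\item[(a)] Given boxes $B^1,\dots,B^R$, return either profiles $x^y$ in $B^y$ with every $x^y_i$ $\eps$-close to $x^1_i$, or sets $U^y\subseteq V_i$, safe for $B^y$, with empty intersection.
\item[(b)] Given a box $B$, a number $\delta>0$, and a distribution $\nu$ on $V_i$ with $a(u,\nu)\notin(\delta,1-\delta)$ for all $u$, return either a profile $x$ in $B$ with $x_i$ $\eps$-close to $\nu$, or a safe set $U\subseteq V_i$ with $\nu(U)\le8\delta/\eps$.
\end{enumerate}
\end{lemma}

In particular, the supports of $O_k(1)$ such profiles can be searched exhaustively for an IT in time $(\log N)^{O_k(1)}$.

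\subsection{Making the Boxes Small}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $\delta=\eps/2^{k+3}$. We first show how to shrink side $i$ of a box $B$ by a factor $1-\delta$. Let $\nu$ be uniform on $B_i$.

Suppose some vertex $c$ has $\delta<a(c,\nu)<1-\delta$. Add $c$ to $W$ and refine $B$ by $c$. Each resulting box keeps at most a $1-\delta$ fraction of $B_i$.

Otherwise let $Z=\{v:a(v,\nu)\ge1-\delta\}$. Form at most $2^{k-1}$ sub-boxes by choosing $B_j\cap Z$ or $B_j\setminus Z$ for each $j\ne i$. Apply Lemma~\ref{lem:profiles}(b) to each. If all of them yield safe sets, the union of these sets is safe for $B$ and has $\nu$-measure at most $1/2$. We intersect $B_i$ with this union, keeping $B$ as a single box.

If instead we obtain a profile $x$, then its support contains an IT. Suppose not. By the choice of the sub-box, each $a(x_i,x_j)$ is at most $2\eps$ or at least $1-2\eps$. Lemma~\ref{lem:cut} with $C=\{i\}$ shows that the second alternative holds for some $j$. By (P2),
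\[
\sum_{l\notin\{i,j\}}\bigl(a(x_i,x_l)+a(x_j,x_l)\bigr)\le6\eps .
\]
This contradicts Lemma~\ref{lem:cut} for $C=\{i,j\}$, which is proper because $k\ge3$.

Start with the box $(V_1,\dots,V_k)$. For each class, perform $\lceil\delta^{-1}\ln(2R)\rceil$ rounds in which this step is applied to every current box. This gives~(i) with $O_k(1)$ boxes. Finally, refine every box by every vertex of $W$. Two distinct boxes were separated at some refinement, so they give different pointers to the vertex used there. This gives~(ii).
\end{proof}

\subsection{Bounding the Overlap}

We now prove Lemma~\ref{lem:separate}. Rename the classes so that $i=1$.

\smallskip\noindent\textbf{Overview of \Separate.} We look for profiles in the $R$ boxes that agree on class $1$. If we find them, we sample vertices from them, refine the boxes by the samples, and repeat. If every branch ends early, we obtain the required safe sets. A long branch produces a grid of samples, indexed by depth and by box, and we show that this grid forces an IT.

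\smallskip\noindent\textbf{The procedure.} Let $r=k\,2^{R+k^3}$, and choose an integer $\sigma$ with $2k^2R\,e^{-2\eps^2\sigma}<1/R$. The first call has depth $1$. A call on boxes $B^1,\dots,B^R$ works as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:profiles}(a). If it gives safe sets, return them. Otherwise it gives profiles $x^1,\dots,x^R$.
\item If the depth is $r+1$, search for an IT among $W$ and the supports of all profiles on the current branch, and halt.
\item A \emph{sample} $z$ consists of multisets $z^y_j$, for $y\in[R]$ and $j\in[k]$. For $j\ne1$, $z^y_j$ is formed by $\sigma$ independent draws from $x^y_j$. The multiset $z^y_1$ is the same for all $y$, and is formed by $\sigma$ independent draws from $x^1_1$. A vertex $v$ is \emph{typical} for $z$ if
\[
|a(v,z^y_j)-a(v,x^y_j)|\le2\eps\qquad\text{for all } y,j .
\]
Enumerate all outcomes $z$. For each, delete the atypical vertices from $B^y$ and refine by every vertex of $z$. This gives a family $\cB^y_z$.
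\item Make a recursive call on each tuple $\beta\in\cB^1_z\times\dots\times\cB^R_z$, obtaining sets $U^y(\beta)$. Put
\[
U^y_z=\bigcup_{B'\in\cB^y_z}\ \bigcap_{\beta:\ \beta_y=B'}U^y(\beta),
\]
where an empty intersection means $V_1$. Return the sets $U^y=\{v:\Pr_z[v\in U^y_z]>1-1/R\}$.
\end{enumerate}

A call has $(\log N)^{O_k(1)}$ children and the depth is $O_k(1)$, so the procedure is cheap.

\begin{claim}
If a call returns sets, then they are safe and have empty intersection.
\end{claim}

\begin{proof}
We argue from the leaves upward. Let $s$ be a packing in $B^y$. By Hoeffding's inequality, and since the class-$1$ distributions are $\eps$-close to $x^1_1$, all $k$ vertices of $s$ are typical with probability more than $1-1/R$. In that event $s$ lies in a box of $\cB^y_z$, and so $s_1\in U^y_z$. Hence $s_1\in U^y$.

Suppose $v$ lies in every $U^y$. By a union bound, there is a $z$ with $v\in U^y_z$ for all $y$. For each $y$, pick a box of $\cB^y_z$ that witnesses this. The resulting tuple $\beta$ has $v\in\bigcap_yU^y(\beta)$, a contradiction.
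\end{proof}

It remains to show that the search in step~2 succeeds. This rests on a combinatorial lemma.

A \emph{type} of class $i$ is a triple $(i,P,Q)$ with $P,Q\in([k]\setminus\{i\})\cup\{\bot\}$, so there are $k^3$ types. A type is \emph{constant} if $P=Q$. Let $\Sigma$ be a set of types without $\bot$. It defines two multi-digraphs $D_P$ and $D_Q$ on $[k]$, with an arc $i\to P$, respectively $i\to Q$, for each type.

A \emph{layout} of $C\subseteq[k]$ consists of a type $(i,P_i,Q_i)\in\Sigma$ for each $i\in C$, and two linear orders on $C$, called \emph{time} and \emph{height}. Whenever $j$ is later than $i$, we require
\[
j\ne P_i\ \text{ if $j$ is above $i$},\qquad j\ne Q_i\ \text{ if $j$ is below $i$}.
\]

\begin{lemma}\label{lem:layout}
Suppose that $D_P$ and $D_Q$ are strongly connected, the undirected graph underlying $D_Q$ has no cut vertex, and $\Sigma$ contains a constant type. Then either $[k]$ has a layout, or all types in $\Sigma$ are constant.
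\end{lemma}

\begin{proof}
Assume that $[k]$ has no layout.

\emph{Step 1: no nonempty $C$ has a layout in which all $Q_i$ lie in $C$.} Such a layout extends to $[k]$. Indeed, by strong connectivity some class outside $C$ has a type with $Q\in C$. Add this class later than and below all of $C$, and repeat. The same holds for $P$, with ``above'' in place of ``below''.

\emph{Step 2: on a simple cycle $K$ of $D_Q$, with the types that form its arcs, $P$ is also a cyclic permutation of $K$.} Suppose the arcs $i\to P_i$ inside $K$ were acyclic. Order $K$ in time so that each $P_i$ is earlier than $i$ or outside $K$, and let the height increase with time. This is a layout, contrary to Step~1. So $P$ has a cycle $K'\subseteq K$. By the symmetric argument, $Q$ has a cycle inside $K'$. Hence $K'=K$.

\emph{Step 3: if one type on such a cycle is constant, then all are.} Number $K$ as $1,\dots,h$ so that $Q_i=i+1$ for $i<h$ and $P_h=Q_h=1$. If $P_i>i$ for all $i<h$, then $P=Q$, because $P$ is a permutation. Otherwise pick $b<h$ with $P_b<b$. Use the numbering as the height, and use the time order
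\[
b,\ P^{-1}(b),\ P^{-2}(b),\ \dots,\ P_b .
\]
Only $b$ precedes its $P$-target, and that target is below $b$. Every $i<h$ has its $Q$-target above it. The $Q$-target of $h$ equals $P_h$, which is earlier than $h$. So this is a layout, contrary to Step~1.

\emph{Step 4.} The given constant type lies on a cycle of $D_Q$, all of whose types are constant by Step~3. Let $A$ be the strong component containing this cycle in the digraph of constant arcs, so $|A|\ge2$. Consider a path of $D_Q$ between two distinct members of $A$ with no interior vertex in $A$. A constant path inside $A$ closes it to a simple cycle. By Step~3 and the maximality of $A$, the original path is a single constant arc. It therefore suffices to show $A=[k]$.

Let $b\notin A$. Take any path from $A$ to $b$ and any path from $b$ to $A$, each meeting $A$ only once. They meet $A$ in the same class, since otherwise their union contains a path of the kind just excluded. Call this class $j(b)$. Adjacent classes outside $A$ have the same value of $j(\cdot)$, and the only possible neighbor of $b$ in $A$ is $j(b)$. So $j(b)$ separates $b$ from $A\setminus\{j(b)\}$, a contradiction.
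\end{proof}

\begin{claim}
The search in step~2 of \Separate{} finds an IT.
\end{claim}

\begin{proof}
Suppose the searched vertices contain no IT. Write $B^{t,y}$, $x^{t,y}$ and $z^{t,y}_j$ for the boxes, profiles and samples at depth $t$ of the branch. For fixed $y$ the boxes are nested. If $u$ is in $W$ or was sampled on the branch, let $\pi^y(u)$ be its pointer in $B^{r+1,y}$.

If $u$ is in $W$ or was sampled at a depth less than $t$, then
\begin{equation}\label{eq:adj}
u\sim v\iff\pi^y(u)=j\qquad\text{for all } v\in z^{t,y}_j .
\end{equation}
For $j\ne1$ this holds because $B^{t,y}$ decides $u$. For $j=1$ we have $v\in B^{t,1}_1$, so $u\sim v$ if and only if $\pi^1(u)=1$. The numbers $a(u,x^{t,y}_1)$ and $a(u,x^{t,1}_1)$ lie in $\{0,1\}$ and differ by at most $\eps$. Hence $\pi^1(u)=1$ is equivalent to $\pi^y(u)=1$.

\smallskip\emph{Pointer frequencies.} Fix $t\le r$ and $y,y'\in[R]$. Let $p_{ij}$ be the fraction of $u\in z^{t,y}_i$ with $\pi^{y'}(u)=j$. Every $v\in B^{t+1,y'}_j$ is typical and satisfies $a(v,z^{t,y}_i)=p_{ij}$. So $p_{ij}$ is within $2\eps$ of $a(v,x^{t,y}_i)$, and hence of $a(x^{t,y}_i,x^{t+1,y'}_j)$. With $\xi=2k^2\eps=1/(10k^3)$, Lemma~\ref{lem:cut} and (P2) give
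\begin{equation}\label{eq:flow}
\sum_{i\in C,\ j\notin C}p_{ij}\ge1-\xi\ \text{ for proper } C,\qquad \sum_ip_{ij}\le1+\xi\ \text{ for } j\in[k].
\end{equation}

\smallskip\emph{Choosing indices.} Keep $t$ fixed and let $\rho=1/(8k^3)$. Color a triple $y^-<y<y^+$ by its set of \emph{heavy} types. Here $(i,P,Q)$ is heavy if at least a $\rho$ fraction of $u\in z^{t,y}_i$ have $\pi^{y^+}(u)=P$ and $\pi^{y^-}(u)=Q$. Color a $(2k+1)$-set with median $y$ by its set of \emph{realized} types. Here $(i,P,Q)$ is realized if some $u\in z^{t,y}_i$ has pointer $P$ at all $k$ larger indices and pointer $Q$ at all $k$ smaller ones.

By the choice of $R$, both colorings are constant on a set $Y$ of size $2L+1$, where $L=8k^4$. Let $\Sigma$ be the common set of heavy types.

Take $(i,P,Q)\in\Sigma$ and let $y$ be the median of $Y$. By averaging, some $u\in z^{t,y}_i$ has pointers $(P,Q)$ for at least $\rho L^2$ of the pairs $(y^+,y^-)$. So $u$ has pointer $P$ at $\rho L=k$ or more larger indices, and pointer $Q$ at $k$ or more smaller ones. The type is thus realized on one $(2k+1)$-subset of $Y$, and hence on all of them.

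Let $Y_0$ consist of $k$ consecutive members of $Y$ with at least $k$ members on either side. We have shown:
\begin{quote}
$(*)$ For each $y\in Y_0$ and $(i,P,Q)\in\Sigma$, some vertex of $z^{t,y}_i$ has pointer $P$ at all larger indices of $Y_0$ and pointer $Q$ at all smaller ones.
\end{quote}

\smallskip\emph{The hypotheses of Lemma~\ref{lem:layout}.} Fix any triple in $Y$. By~\eqref{eq:flow} with $C=\{i\}$, the pointer $\bot$ has frequency at most $\xi<\rho$. So no heavy type involves $\bot$. The types that are not heavy have total frequency at most $k^3\rho=1/8$. Thus, in both $D_P$ and $D_Q$, the arcs leaving any proper set have total frequency at least $3/4$. In particular both digraphs are strongly connected.

If $j$ were a cut vertex of $D_Q$, then $[k]\setminus\{j\}$ would split into two nonempty sets whose leaving arcs all enter $j$. The total frequency entering $j$ would be at least $3/2$, contrary to~\eqref{eq:flow}.

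To find a constant type, take $k+1$ pairwise non-consecutive members of $Y$. Each vertex of the shared class-$1$ sample has the same pointer at two of them. So for some pair $y^-<y^+$ and some $P$, a fraction at least $1/(k\binom{k+1}{2})\ge\rho$ of that sample has pointer $P$ at both. Any $y\in Y$ between them shows that $(1,P,P)\in\Sigma$.

\smallskip\emph{Building the transversal.} There are at most $2^{R+k^3}$ pairs $(Y_0,\Sigma)$, so some $k$ depths $t_1<\dots<t_k\le r$ share the same pair. Apply Lemma~\ref{lem:layout} to this $\Sigma$.

Suppose $[k]$ has a layout. Assign the depths $t_1,\dots,t_k$ to the classes in time order, and the indices of $Y_0$ in height order. For each class, take the vertex given by $(*)$ for its depth, index and type. By~\eqref{eq:adj} and the definition of a layout, these vertices form an IT.

Suppose instead that all types are constant. By Lemma~\ref{lem:split}(ii), some $c\in W$ has different pointers at two indices of $Y_0$. Use $c$ for its own class. Assign distinct indices $y_j\in Y_0$ to the other classes so that $\pi^{y_j}(c)\ne j$. Hall's condition holds, because each index excludes at most one class and no class is excluded by all indices.

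By strong connectivity, we can order the classes, starting with that of $c$, so that each other class has a type pointing to an earlier class. Give the other classes increasing depths from $t_1,\dots,t_k$ and take their vertices from $(*)$. By~\eqref{eq:adj}, these vertices form an IT together with $c$. Both cases contradict our assumption.
\end{proof}

The two claims prove Lemma~\ref{lem:separate}, and with it Theorems~\ref{thm:graph} and~\ref{thm:fair}.

\subsection{Hardness of Approximation}\label{sec:hard}

Both arguments below are standard. The first is the reduction used in~\cite{RRT,AMMM}.

\begin{theorem}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no $f(k)\,n^{O(1)}$ time algorithm for \textsc{Fair Max-Min} has a factor below $2$, even for $m=1$. Moreover, every deterministic $2$-approximation makes $\Omega(n^2)$ distance queries, even for $k=m=2$.
\end{theorem}

\begin{proof}
Give the edges of a graph length $2$ and all other pairs length $1$. A factor below $2$ then decides whether there is a $k$-clique, which is $\mathrm{W}[1]$-hard~\cite{DF}.

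For the second statement, take two groups of $n/2$ points, each with quota $1$. Answer $2$ within a group and $1$ across. Suppose some cross pair other than the output is never queried. Giving that pair distance $3$ leaves a metric with $\ell^*=3$, in which the output has diversity $1$.
\end{proof}

\section{Matroid Constraints}\label{sec:matroid}

\begin{theorem}\label{thm:matroid}
\textsc{Matroid Max-Min} has a deterministic $2$-approximation that runs in time $O(n^2(\log n)^{O_k(1)})$, for every metric and every rank-$k$ matroid given by an independence oracle.
\end{theorem}

As before, it suffices to find a base of diversity at least $\gamma/2$ whenever some base $\{s_1,\dots,s_k\}$ has diversity at least $\gamma$. For points, write $u\sim v$ if $d(u,v)<\gamma/2$, which includes $u=v$. Each point is adjacent to at most one $s_j$.

\smallskip\noindent\textbf{The algorithm.} We keep lists $D_j\ni s_j$, initially all equal to $\cX$, and make $O_k(1)$ yes/no guesses about $s_1,\dots,s_k$. All guess sequences are tried. A sequence is abandoned if a list becomes empty or \Solve{} fails.

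A \emph{phase} starts by fixing the flats $F_j=\cl(D_j)$. Write $F_I=\bigcup_{j\in I}F_j$. For $t=1,\dots,k(k+1)^k$, do the following.
\begin{enumerate}
\item Consider every flat $H=\cl(A\cup F_I)$, where $I\subseteq[k]$ and $A$ is a set of points of $T^1,\dots,T^{t-1}$. For each $j$ with $F_j\not\subseteq H$, guess whether $s_j\in H$. If so, replace $D_j$ by $D_j\cap H$ and start a new phase. If not, replace $D_j$ by $D_j\setminus H$.
\item Run \Solve{} on the conflict graph of the lists, obtaining a tuple $T^t=(T^t_1,\dots,T^t_k)$.
\item For each $u\in T^t$ and each $j$, guess whether $u\sim s_j$. Keep in $D_j$ only the points with the same relation to $u$.
\end{enumerate}
If a phase is completed, search the points of its tuples for a base of diversity at least $\gamma/2$.

Each restart lowers $\sum_j\rk(F_j)$, so there are at most $k^2+1$ phases. This gives the running time.

\smallskip\noindent\textbf{Analysis.} Follow the correct guesses. Then \Solve{} never fails, and some phase is completed. Let $\pi^t(i)$ be the index $j$ with $T^t_i\sim s_j$, or $\bot$ if there is none. Keep $k$ tuples that have the same function $\pi^t=\pi$. For kept tuples with $t<t'$,
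\begin{equation}\label{eq:tuples}
T^t_i\sim T^{t'}_j\iff\pi(i)=j .
\end{equation}

Consider a family of the flats $F_j$, with repetitions allowed. Call it \emph{admissible over} an independent set $A$ if $\rk(A\cup F_I)\ge|A|+|I|$ for every subfamily $I$. By Rado's theorem in the contraction by $A$, this says that it has distinct representatives that extend $A$ to an independent set.

\begin{claim}\label{cl:generic}
Let a family containing $F_j$ be admissible over $A$, where $A$ consists of points from tuples before $T^t$. Put $v=T^t_j$. Then $v\notin\cl(A)$, and the family with one copy of $F_j$ removed is admissible over $A+v$.
\end{claim}

\begin{proof}
Let $I$ be a subfamily of the remaining family with $\rk(A\cup F_I)=|A|+|I|$. The condition for $I+j$ shows that $F_j\not\subseteq\cl(A\cup F_I)$. By step~1 of the algorithm, $v$ lies outside this flat, so it raises the rank. Taking $I=\emptyset$ gives $v\notin\cl(A)$. All other subfamilies already have rank at least $|A|+|I|+1$.
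\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
We build a base from the kept tuples, using them in order and taking at least one point from each tuple used. We maintain an independent set $A$ of pairwise non-adjacent points, and a set $J\subseteq[k]$ with $|A|+|J|=k$. They satisfy two invariants:
\begin{itemize}
\item $(F_j)_{j\in J}$ is admissible over $A$;
\item if $T^t_i$ was added to $A$, then $\pi(i)\notin J$.
\end{itemize}
Initially $A=\emptyset$ and $J=[k]$, which is admissible since $s_j\in F_j$. By~\eqref{eq:tuples}, no point of $A$ is adjacent to a point $T^t_j$ with $j\in J$ from a later tuple.

If some $j\in J$ has $\pi(j)\notin J$, add the $j$th point of the next tuple and remove $j$ from $J$. Claim~\ref{cl:generic} preserves admissibility. Otherwise $\pi$ has a cycle $C\subseteq J$, possibly of length $1$. We add $|C|$ points and remove $C$ from $J$, in one of two ways.

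\smallskip\emph{Case 1: for some distinct $i,j\in C$, the family stays admissible when $F_i$ is replaced by a second copy of $F_j$.} Visit the members of $C\setminus\{i\}$ by going backward around the cycle from $i$. For each, add the point with that index from a new tuple. For $j$, do this twice. By Claim~\ref{cl:generic}, admissibility is preserved. When index $l$ is visited, $\pi(l)$ is either $i$ or an index that is already finished. So by~\eqref{eq:tuples} the added points are pairwise non-adjacent.

\smallskip\emph{Case 2: there is no such pair.} Add all points $T^t_j$ with $j\in C$ from the next tuple. They are pairwise non-adjacent because $T^t$ is an IT. We must show that they belong to one system of representatives of $(F_j)_{j\in J}$ that is independent over $A$.

Call $I\subseteq J$ \emph{tight} if $\rk(A\cup F_I)=|A|+|I|$. The sets $\emptyset$ and $J$ are tight. By submodularity, tight sets are closed under union and intersection. Since Case~1 fails, for any distinct $i,j\in C$ there is a tight set containing $j$ but not $i$.

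Take a maximal chain $\emptyset=I_0\subset\dots\subset I_q=J$ of tight sets. Each layer $I_b\setminus I_{b-1}$ contains at most one member of $C$. Otherwise, a tight set $I$ separating two such members would let us insert $(I\cap I_b)\cup I_{b-1}$ into the chain.

For each layer, choose a system of representatives of the whole family that is independent over $A$. If the layer contains some $j\in C$, choose one that uses $T^t_j$, which is possible by Claim~\ref{cl:generic}. Since $I_{b-1}$ is tight, $A$ and the representatives of $I_{b-1}$ span $A\cup F_{I_{b-1}}$. So the representatives of the layer are independent over $A\cup F_{I_{b-1}}$. Taking each layer from its own system therefore gives the required system.

\smallskip In both cases, the indices used are mapped by $\pi$ into $C$, so the second invariant also holds. When $J=\emptyset$, the set $A$ is a base of diversity at least $\gamma/2$.
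\end{proof}

\begin{corollary}
Each of the following problems has a deterministic FPT $2$-approximation in every metric:
\begin{enumerate}
\item[(a)] choosing one point from each of $k$ given sets so as to maximize the least distance (distant representatives~\cite{FKP}), with parameter $k$;
\item[(b)] choosing $k$ points under lower and upper quotas on disjoint groups~\cite{WMLF}, with parameter $k$;
\item[(c)] the same problem with $m$ overlapping groups~\cite{MNS}, with parameter $k+m$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:fair} works for arbitrary lists, which gives~(a). The feasible sets in~(b) are the bases of a matroid~\cite{EMNTT}. For~(c), guess which groups contain each optimal point, in $2^{mk}$ ways, and apply~(a).
\end{proof}

\section{Conclusion}

For algorithms that are fixed-parameter tractable in the solution size, Max-Min diversification has approximation threshold exactly $2$ under quotas and under general matroids, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. Under the same assumption, no parameterized reduction from \textsc{Clique} can improve the hardness factor of~\cite{AMMM}.

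We have not shown that the threshold is $2$ in polynomial time. A polynomial time version of Theorem~\ref{thm:graph} would give this for quotas. A natural intermediate goal is a running time of $2^{O(k)}n^{O(1)}$.

\appendix
\section*{Appendix}
\section{Computing Profiles}\label{app:profiles}

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
A \emph{bundle} $\tau$ in a box $B$ consists of one IT $\tau_C$ of $C$ inside $B$ for each proper $C$. Write $\tau_{C,j}$ for its class-$j$ vertex, and $\tau_j=\tau_{\{j\},j}$. The \emph{local tests} are
\[
\pm\bigl([u\sim\tau_{C,j}]-[u\sim\tau_j]\bigr)\qquad\text{and}\qquad\sum_j[u\sim\tau_j]-1,
\]
for all vertices $u$, proper sets $C$ and $j\in C$. Suppose every local test has average at most $\eps$ on a list of bundles. Then the uniform distribution on the list gives a profile. A packing $s$ defines a bundle $\tau(s)$ by restriction, and every local test is at most $0$ on it.

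\smallskip\noindent\textbf{Optimizing over bundles.} Put $\eta=\eps/(4R)$. Consider an objective
\[
\Phi(\tau)=\text{const}+\sum_{C}\sum_{j\in C}\phi_{C,j}(\tau_{C,j}),\qquad|\phi_{C,j}|\le1 .
\]
With $O_k(1)$ calls on fewer classes, we can either certify that $B$ contains no packing, or find a bundle $\tau$ in $B$ with
\begin{equation}\label{eq:opt}
\Phi(\tau)\le\Phi(\tau(s))+\eta\qquad\text{for every packing $s$ in $B$}.
\end{equation}

To do so, partition each $B_j$ into $O_k(1)$ cells on which every $\phi_{C,j}$ varies by at most $\eta/(k2^k)$. For each box $B'$ made of one cell per class, call \Solve$(G[B',C])$ for all proper $C$. If all these calls succeed, they form a bundle. They do succeed when $B'$ contains a packing $s$, and then the bundle has value within $\eta$ of $\Phi(\tau(s))$. Return the bundle of least value. If no bundle was found, $B$ contains no packing.

\smallskip\noindent\textbf{Part (a).} Run multiplicative weights, with answers $(\tau^1,\dots,\tau^R)$ where $\tau^y$ is a bundle in $B^y$. Use the local tests of each $\tau^y$, together with the tests $\pm([u\sim\tau^y_i]-[u\sim\tau^1_i])$ for all $u$ and $y\ge2$. There are $O_k(N)$ tests.

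A convex combination of these tests has the form $\sum_y\Phi^y(\tau^y)$, where
\[
\Phi^y(\tau)=h^y(\tau)+g^y(\tau_i).
\]
Here $h^y$ is a nonnegative combination of local tests, and the functions $g^y$ on $V_i$ sum to zero. Each $\Phi^y$ is an objective of the kind above, and its coefficients can be computed with $O_k(N^2)$ operations.

Optimize each $\Phi^y$ over $B^y$. If some $B^y$ is found to contain no packing, return $U^y=\emptyset$ and take $V_i$ for the other sets. Otherwise let $\theta_y$ be the value found. If $\sum_y\theta_y\le\eps/2$, answer with these bundles and continue.

If $\sum_y\theta_y>\eps/2$, return
\[
U^y=\{v\in V_i:g^y(v)\ge\theta_y-\eta\}.
\]
This set is safe, by~\eqref{eq:opt} and $h^y(\tau(s))\le0$. A vertex $v$ in all these sets would give $0=\sum_yg^y(v)>\eps/2-R\eta>0$, which is impossible.

If all $O_k(\log N)$ rounds are completed, every test has average at most $\eps$, and we have the required profiles.

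\smallskip\noindent\textbf{Part (b).} Proceed in the same way with one bundle, using its local tests and the tests $\pm([u\sim\tau_i]-a(u,\nu))$. A convex combination now has the form $h(\tau)+g(\tau_i)$, and
\[
\mathbb{E}_{v\leftarrow\nu}|g(v)|\le\max_u\,2a(u,\nu)\bigl(1-a(u,\nu)\bigr)\le2\delta .
\]
If $B$ is found to contain no packing, return $U=\emptyset$. If the value found in some round exceeds $\eps/2$, return $U=\{v:g(v)>\eps/4\}$. This set is safe by~\eqref{eq:opt}, and $\nu(U)\le8\delta/\eps$ by Markov's inequality. Otherwise all rounds are completed, and we have the required profile.
\end{proof}

\end{document}
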